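# Offline Average Reward RL with a Misspecification Error Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline policy optimization in average reward Markov decision processes (MDPs) whose transitions are only approximately linear in $d$ known features. Existing guarantees multiply the transition error by the span $c$ of the value functions, which plays the role of the horizon. We show that this factor can be removed when the error is relative. If transition probabilities are within a factor $e^{\pm\zeta}$ of a linear model, a polynomial-time algorithm uses $\tilde O(d^6Cc/\varepsilon^2)$ transitions to come within $O(\varepsilon+d^{3/2}\zeta)$ of every policy with concentrability at most $C$. The misspecification error depends on neither the span nor the coverage, and it is optimal up to a factor $\sqrt d$. The sample size is optimal in $C$, $c$ and $\varepsilon$ up to logarithms. The result extends to arbitrary discounted MDPs, with a misspecification error independent of the discount factor. We also prove that no such guarantee is possible under Bellman closedness or feature coverage alone.

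## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed log of transitions. In a large state space this requires function approximation, and the approximation is never exact. A guarantee therefore has a statistical error, which more data removes, and a misspecification error, which remains.

For continuing tasks the second error is the more serious one. Powell et al. [2025] gave an $O(\varepsilon^{-2})$ sample complexity bound for offline average reward RL with linear features. Their misspecification term is the uniform error made in representing Bellman backups. If value functions have span $c$ and transition probabilities are wrong by a fraction $\zeta$, this error can be of order $c\zeta$. A model accurate to one percent then gives no guarantee once decisions have consequences lasting a hundred steps. The same compounding appears in episodic problems [Jin et al., 2020, Zanette et al., 2021].

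When errors are measured in total variation, compounding is unavoidable: an additive error of $1/c$ can erase a transition that decides the long-run reward. A relative error cannot do this. Relative errors are the natural description when failure rates are modeled to within a few percent, when log-probabilities are approximated uniformly, or when the log is confounded to a bounded degree. Least squares, however, turns relative errors into additive ones. This leads to the question we study.

> *Can an efficient offline algorithm with function approximation tolerate a fixed level of model error, however long the horizon?*

We answer it affirmatively for relative errors, under single-policy coverage. The proof has three ingredients. The first is a regression procedure whose error is proportional to the one-step movement of the value function instead of its span. The second is an inequality that bounds this movement by $O(d)$ times the drift. The third is a variant of pessimistic value iteration that backs up the maximum of the last two iterates. This keeps the drift small while allowing every iteration to reuse the same data.

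### 1.1 Additional Related Work

O'Cinneide [1993] bounded the effect of relative perturbations on a stationary distribution in terms of the number of states; see also Thiede et al. [2015]. Zhou et al. [2026] bound the total absolute deviation of optimal values along a trajectory by twice the number of states. Our Lemma 6.1 is a low-rank counterpart of these tabular facts. Lobel and Parr [2024] give the tight simulation lemma for additive errors. Van Roy [2006] obtains average cost bounds for state aggregation in terms of the approximation error of the value function, which itself scales with the span.

Horizon-free *statistical* rates are known for offline tabular MDPs [Ren et al., 2021] and, with an inefficient algorithm, for online linear MDPs [Z. Zhang et al., 2024]. Both works assume an exact model.

We borrow several algorithmic ideas. Pointwise pessimism comes from Jin et al. [2021], and certifying a policy through a one-sided Bellman inequality is used by Sidford et al. [2018]. Our regression combines bounding ellipsoids [Fogel and Huang, 1982], uncertainty weights [He et al., 2022] and the selection of uncertain samples [W. Zhang et al., 2023]. Section 5.1 discusses the closest guarantees.

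## 2 Notation

We write $z=(s,a)$ for a state-action pair, $x_\pm=\max\{\pm x,0\}$, and $\|x\|_H=\sqrt{x^\top Hx}$. Projection onto an interval $I$ is denoted $\operatorname{clip}_I$. For a kernel $P$ and a bounded function $v$ on states,

$$Pv(z)=\mathbb E_{s'\sim P(\cdot|z)}[v(s')],\qquad Vv(z)=\mathbb E_{s'\sim P(\cdot|z)}|v(s')-v(s)|.$$

We call $Vv$ the *movement* of $v$ and $Pv-v$ its *drift*. Movement always refers to the true kernel $P$. All sets, functions and policies are measurable. The notation $\tilde O$ hides logarithms of the problem parameters.

## 3 Preliminaries

### 3.1 Average Reward MDPs

The MDP has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a kernel $P$ and rewards $r(z)\in[0,1]$. We use the bounded span condition of Gabbianelli et al. [2024] and Powell et al. [2025].

**Assumption 3.1.** *There is $c\ge1$ such that every stationary policy $\pi$ has a constant $J^\pi$ and a function $h^\pi:\mathcal S\to[0,c]$ with*
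$$h^\pi(s)+J^\pi=\mathbb E_{a\sim\pi(\cdot|s)}[r(s,a)+Ph^\pi(s,a)]\quad\text{for all }s.$$

The constant $J^\pi$ is the average reward of $\pi$. If $\mu^\pi$ is a stationary state-action distribution of $\pi$, then $J^\pi=\mathbb E_{\mu^\pi}r$.

### 3.2 Offline RL

The data are $N$ independent tuples $(z_i,r(z_i),s_i')$, where $z_i=(s_i,a_i)\sim\nu$ and $s_i'\sim P^{\log}(\cdot|z_i)$. The distribution $\nu$ is unknown. A stationary policy $\pi$ is *$C$-covered* if it has a stationary distribution satisfying $\mu^\pi\le C\nu$.

The usual case is $P^{\log}=P$. Allowing the two to differ covers inexact simulators and bounded confounding, as in Kallus and Zhou [2020].

### 3.3 Function Approximation

We separate relative from additive error with the notion of closeness used in differential privacy [Dwork et al., 2006].

**Definition 3.2.** *Probability measures $p,q$ are $(\zeta,\eta)$-close if $p(E)\le e^\zeta q(E)+\eta$ and $q(E)\le e^\zeta p(E)+\eta$ for every set $E$.*

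**Assumption 3.3.** *There are known features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|_2\le1$, a number $R\ge1$ and a transition kernel $\bar P$ such that, for all $z$:*

*(i) $\bar P(E|z)=\phi(z)^\top\theta_E$ for every set $E$, where $\|\theta_E\|_2\le R$;*

*(ii) both $P(\cdot|z)$ and $P^{\log}(\cdot|z)$ are $(\zeta,\eta)$-close to $\bar P(\cdot|z)$;*

*(iii) $|r(z)-\phi(z)^\top\theta_r|\le\zeta$, where $\|\theta_r\|_2\le R$.*

With $\zeta=0$, condition (ii) is approximation in total variation. With $\eta=0$, it is purely relative. In either case $P$ may have infinite rank. The learner is given $c,\zeta,\eta,R$ and a coverage level $C\ge1$.

## 4 Algorithm Details

The algorithm has a critic, which returns a lower bound on a Bellman backup, and an outer iteration, which tries to certify a target average reward. Given $\varepsilon,\delta\in(0,1)$, set

$$\lambda=7\sqrt d\,\zeta+\frac\varepsilon d,\qquad \tau=\frac{\varepsilon}{Cc},\qquad \omega=\tau+7\sqrt d\,\eta,\qquad \Delta=d\lambda+c\omega. \tag{1}$$

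We will prove a suboptimality bound of $1300\Delta$. We may therefore assume $\Delta\le1/400$, since otherwise any policy meets it. Note that $\varepsilon$, $7d\zeta$ and $7c\eta$ are all at most $\Delta$.

### 4.1 Pessimistic Backups

We first explain why least squares is unsuitable. Suppose the features $e_1,e_2,(e_1+e_2)/2$ are equally frequent, and the model gives some event probabilities $0,1,1/2$. If the last probability is really $(1+\zeta)/2$, least squares assigns probability $\zeta/6$ to the event at $e_1$, where it is impossible. If the event is worth $c$, the backup is wrong by $c\zeta/6$.

The procedure below avoids this by ignoring any sample whose prediction is already accurate relative to a local scale $\hat\sigma$. It maintains a vector $\hat\theta$ and a matrix $H$, which define a prediction $m(z)=\phi(z)^\top\hat\theta$ and a width $b(z)=\|\phi(z)\|_{H^{-1}}$. The scale is either a given nonnegative function or, in *self-scaled* mode, the current value of $|m|+b$.

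**Procedure FIT** (responses $Y_i\in[0,1]$, tolerance $\kappa$, scale $\hat\sigma$)

Start from $\hat\theta=0$ and $H=R^{-2}I$, and repeat:

1. Let $B=\{z:b(z)>\kappa\hat\sigma(z)+\omega\}$. Read the next $n$ samples, and set $\mathcal I=\{i:z_i\in B\}$ and $W=\frac1n\sum_{i\in\mathcal I}b(z_i)$.
2. If $W\le\tau$, return $(\hat\theta,H)$.
3. With $\phi_i=\phi(z_i)$ and $w_i=3/(nWb(z_i))$, replace $(\hat\theta,H)$ by
$$H'=\Big(1-\frac1{2d}\Big)H+\sum_{i\in\mathcal I}w_i\phi_i\phi_i^\top,\qquad \hat\theta'=\hat\theta+H'^{-1}\sum_{i\in\mathcal I}w_i\phi_i\big(Y_i-m(z_i)\big).$$

Split the data into four parts $\mathcal D_0,\dots,\mathcal D_3$. Their sizes and the batch size $n$ are given in Appendix B. Every call to FIT reads its part from the beginning.

For the reward, run FIT on $\mathcal D_0$ with $Y=r(z)$, tolerance $\lambda$ and scale $1$. Put $\underline r=\operatorname{clip}_{[0,1]}(m-b-\zeta)$.

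For $v:\mathcal S\to[0,c]$, let $g=v/c$ and $M=\lceil1/\tau\rceil$. The critic computes $q_v$ in three stages.

1. *Scale.* For each $E_j=\{g>j/M\}$, $0\le j<M$, and for each complement, run self-scaled FIT on $\mathcal D_1$ with tolerance $1/4$. The response for a set $E$ is $\mathbf 1_E(s')$. Put $U_E=\min\{1,|m|+b\}$ and
$$\hat\sigma_g=\tau+\frac1M\sum_{j=0}^{M-1}\min\{U_{E_j},U_{E_j^c}\}.$$
2. *Regression.* Run FIT on $\mathcal D_2$ with $Y=g(s')$, tolerance $\lambda$ and scale $\hat\sigma_g$. Factor $H^{-1}=\Gamma^\top\Gamma$.
3. *Rounding.* Round each entry of $\hat\theta$ and $\Gamma$ to the nearest multiple of $\tau/d$ in $[-5dR^2/\tau,\,5dR^2/\tau]$, obtaining $\tilde\theta,\tilde\Gamma$. Return $q_v=\underline r+c\ell$, where
$$\ell=\operatorname{clip}_{[0,1]}\big(\phi^\top\tilde\theta-\|\tilde\Gamma\phi\|_2-2\tau\big). \tag{2}$$

### 4.2 Value Update

The critic's error grows with the movement of its input, so oscillating iterates are costly. Taking the maximum of all past iterates would prevent oscillation. It would also create functions too complex for data reuse. The maximum of the last two iterates is enough.

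**Algorithm 1** Pessimistic Value Iteration with Relative Errors

Let $K=\lceil c/\varepsilon\rceil$ and $\mathcal J=\varepsilon\mathbb Z\cap[0,1]$. For each target $J\in\mathcal J$:

1. Set $f_{-1}=f_0=0$. For $k=0,\dots,K-1$, set
$$v_k=\max\{f_k,f_{k-1}\},\qquad f_{k+1}(s)=\operatorname{clip}_{[0,c]}\Big(\max_a q_{v_k}(s,a)-J\Big).$$
2. Let $\bar v=\max_{1\le k\le K}f_k$ and $G_J=\{s:\bar v(s)=c\}$.
3. Let $\pi_J(s)$ be the first action maximizing $q_{v_k}(s,\cdot)$, for the first $k\ge0$ with $f_{k+1}(s)=\bar v(s)$.
4. Accept $J$ if some state $s_i$ in $\mathcal D_3$ lies in $G_J$.

Output $\pi_{\rm out}=\pi_J$ for the largest accepted $J$. If none is accepted, output a fixed action.

## 5 Main Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.3, Algorithm 1 uses*
$$N=\tilde O\big(d^6\,C\,c/\varepsilon^2\big)$$
*samples and a number of arithmetic operations polynomial in $N$ and $A$. Its output is a deterministic stationary policy. With probability at least $1-\delta$, every $C$-covered policy $\pi$ satisfies*

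$$J^\pi-J^{\pi_{\rm out}}\le1300\Big(\underbrace{2\varepsilon}_{\text{statistical}}+\underbrace{7d^{3/2}\zeta}_{\text{relative error}}+\underbrace{7\sqrt d\,c\,\eta}_{\text{additive error}}\Big). \tag{3}$$

When $\eta=0$, the span and the coverage determine how much data is needed but not how good the policy can be. A relative error of order $d^{-3/2}$ is tolerated however slowly the MDP mixes. The third term shows that the relative bound need only hold up to probabilities of order $\varepsilon/(c\sqrt d)$.

For discounted problems no analogue of Assumption 3.1 is needed. Let $J_\gamma^\pi=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr(z_t)$, started from a distribution $\rho_0$ that the learner can sample.

**Corollary 5.2.** *Under Assumption 3.3 alone, for any $\gamma\in(0,1)$, $\tilde O(d^6C/((1-\gamma)\varepsilon^2))$ samples and polynomial time suffice to obtain*
$$J_\gamma^\pi-J_\gamma^{\pi_{\rm out}}=O\big(\varepsilon+d^{3/2}\zeta+\sqrt d\,\eta/(1-\gamma)\big)$$
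*with probability at least $1-\delta$, for all stationary $\pi$ whose normalized discounted occupancy is at most $C\nu$.*

*Proof.* Replace each kernel $Q\in\{P,P^{\log},\bar P\}$ by $\gamma Q+(1-\gamma)\rho_0$, redrawing logged next states accordingly. Closeness is preserved, and $\theta_E$ becomes $\gamma\theta_E+(1-\gamma)\rho_0(E)\theta_{\mathcal S}$. In the new MDP, the average reward is $J^\pi_\gamma$ and the stationary distribution is the discounted occupancy. The discounted value function serves as $h^\pi$, with $c=1/(1-\gamma)$. Apply Theorem 5.1. ∎

Up to logarithms, the dependence on $C$, $\varepsilon$ and the horizon matches the tabular lower bound of Rashidinejad et al. [2021] for $C\ge2$. The next theorem concerns the misspecification terms and the assumptions.

**Theorem 5.3.** *Fix any $N$ and any learner that outputs a possibly random stationary policy. In each case below there is a finite MDP satisfying Assumption 3.1, with $P^{\log}=P$, on which the learner has the stated expected suboptimality. In (i)–(iii) the comparator is $2$-covered.*

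*(i) At least $d\zeta/9$ under Assumption 3.3, for any even $d$, $0<\zeta\le1/d$ and $\eta=0$.*

*(ii) At least $c\eta/3$ under Assumption 3.3, for $d=2$, $\zeta=0$, any $c\ge3$ and $0<\eta\le1/(4c)$.*

*(iii) At least $1/3$, for $d=2$, $\eta=0$ and any $\zeta>0$, if linearity of $\bar P$ is weakened to closedness of the span of the features under all its policy Bellman operators.*

*(iv) At least $1/10$ under Assumption 3.3, for $d=3$, $\eta=0$ and any $\zeta\in(0,1/2]$, if coverage is weakened to $\|\mathbb E_{\mu^\pi}\phi\|_{\Sigma^{-1}}\le4$, where $\Sigma=\mathbb E_\nu\phi\phi^\top$.*

By (i) and (ii), both misspecification terms in (3) are optimal up to a factor $\sqrt d$.

### 5.1 Comparison with prior work

The closest result is that of Powell et al. [2025]. For linear MDPs their sample size is quadratic in $c$. Their misspecification term is the Bellman approximation error, here as large as $c\zeta$, multiplied by a coverage ratio. Theorem 5.1 removes both the span and the coverage from that term and makes the sample size linear in $c$.

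Their theorem has a better dependence on $d$ and permits adaptively collected data. It also needs only Bellman closedness and coverage of the comparator's mean feature vector. Parts (iii) and (iv) of Theorem 5.3 show that neither of these last two relaxations is compatible with a span-free error.

Amortila et al. [2024] remove concentrability from the misspecification error for general function classes. Their method is not known to be efficient, and their error is a uniform Bellman error, which carries the scale of the value functions. Zurek et al. [2025] obtain the optimal span dependence for tabular offline average reward RL, using only the comparator's span together with transient coverage. Misspecification does not arise in their setting.

## 6 Analysis

The span enters the usual analysis when a transition error is multiplied by the range of a value function. A relative error need only be multiplied by its movement. Specifically, Lemma E.1 gives, for every $v:\mathcal S\to[0,c]$,

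$$|Pv-\bar Pv|\le4\zeta\,Vv+2c\eta. \tag{4}$$

The following lemma bounds movement by drift.

**Lemma 6.1.** *Let $X,Y\in[0,c]$ have the same distribution, with $X$ a function of a random element $Z$. Suppose the law of $Y$ given $Z$ is $(\zeta,\eta)$-close to a kernel $\bar Q(\cdot|Z)$, where $\zeta\le1/10$. Suppose also that the functions $\bar Qw$, for bounded $w$, span a space of dimension at most $d+1$. Let $D=\mathbb E[Y|Z]-X$ and $\rho=\mathbb ED_+=\mathbb ED_-$. Then*
$$\mathbb E|Y-X|\le21d\,(\rho+c\eta).$$

We use it twice, once along the output policy and once along the comparator.

**Step 1: Accuracy of the critic.** The critic is pessimistic everywhere, and its error is proportional to movement on most of the data.

**Lemma 6.2.** *With probability at least $1-\delta/2$, every function $v$ passed to the critic satisfies*
$$0\le r+\bar Pv-q_v\le8\lambda(1+Vv)+12c\omega+\Psi_v\quad\text{on }\mathcal S\times\mathcal A,$$
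*for some $\Psi_v\ge0$ with $\mathbb E_\nu\Psi_v\le12c\tau$.*

**Step 2: Accepted targets are attained.** Pessimism gives a Bellman inequality for $\pi_J$ wherever $\bar v>0$. It gives nothing elsewhere. However, a single state with $\bar v=c$ is enough to determine the long-run performance.

**Lemma 6.3.** *On the event of Lemma 6.2, if $G_J\ne\emptyset$ then $J^{\pi_J}\ge J-48\Delta$.*

**Step 3: Completing the proof.** Work on the event of Lemma 6.2. Fix a target $J$ and a $C$-covered policy $\pi$, and write $\mu=\mu^\pi$. By (4) and Lemma 6.2,

$$r+Pv_k-q_{v_k}\le e_k:=9\lambda(1+Vv_k)+13c\omega+\Psi_{v_k}.$$

Since $q_{v_k}\le1+c$, clipping at $c$ loses at most $1$, and does so only on $G_J$. Hence, for all $(s,a)$,

$$Pv_k(s,a)\le f_{k+1}(s)+J-r(s,a)+e_k(s,a)+\mathbf 1_{G_J}(s). \tag{5}$$

Write $\langle\cdot\rangle=\frac1K\sum_{k=0}^{K-1}\mathbb E_\mu[\cdot]$. Define the average error and the average downward step by

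$$\mathsf e=\langle e_k\rangle,\qquad \mathsf d=\langle(f_{k-1}-f_k)_+\rangle=\langle v_k-f_k\rangle.$$

Stationarity gives $\mathbb E_\mu Pv_k=\mathbb E_\mu v_k$, and telescoping gives $\langle f_{k+1}-f_k\rangle\le c/K\le\varepsilon$. Averaging (5) therefore yields

$$J^\pi-J+\mathsf d\le\varepsilon+\mathsf e+\mu(G_J\times\mathcal A). \tag{6}$$

The term $\mathsf d$ on the left is what we gain from the maximum of two iterates.

We next bound $\mathsf e$. By (5) and $v_k\ge f_k$,

$$(Pv_k-v_k)_+\le(f_{k+1}-f_k)_++2+e_k.$$

Shifting the index by one gives

$$\langle(f_{k+1}-f_k)_+\rangle=\langle f_{k+1}-f_k\rangle+\langle(f_k-f_{k+1})_+\rangle\le2\varepsilon+\mathsf d.$$

Apply Lemma 6.1 with $Z=(s,a)\sim\mu$, $X=v_k(s)$, $Y=v_k(s')$, and $\bar Q$ the image of $\bar P$ under $v_k$. Since $2\varepsilon+c\eta\le1$,

$$\langle Vv_k\rangle\le21d\,(\mathsf d+\mathsf e+3).$$

Coverage gives $\mathbb E_\mu\Psi_{v_k}\le12Cc\tau=12\varepsilon$. Using $189d\lambda\le1/2$, we obtain

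$$\mathsf e\le9\lambda+189d\lambda(\mathsf d+\mathsf e+3)+13c\omega+12\varepsilon\le\tfrac12(\mathsf d+\mathsf e)+600\Delta.$$

Thus $\mathsf e\le\mathsf d+1200\Delta$. On substituting into (6), $\mathsf d$ cancels:

$$J^\pi-J\le1201\Delta+\mu(G_J\times\mathcal A). \tag{7}$$

The sets $G_J$ are independent of $\mathcal D_3$. By the choice of its size and a union bound, with probability at least $1-\delta/2$ every $J$ with $\nu(G_J\times\mathcal A)\ge\varepsilon/C$ is accepted. On this event, (7) shows that every target $J\le J^\pi-1202\Delta$ is accepted.

If there is no such target, then $J^\pi<1202\Delta$ and any output suffices. Otherwise the largest accepted target is at least $J^\pi-1203\Delta$, and Lemma 6.3 gives $J^{\pi_{\rm out}}\ge J^\pi-1251\Delta$. Neither event depends on $\pi$. Since $\Delta\le2\varepsilon+7d^{3/2}\zeta+7\sqrt d\,c\eta$, this proves (3). The resource bounds are in Appendix B. ∎

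## 7 Conclusion

Relative model error need not compound in offline RL with linear features. A polynomial-time algorithm attains a misspecification error independent of the horizon, from a number of transitions linear in it up to logarithms. The algorithm needs independent samples and upper bounds on $c,\zeta,\eta$. We have not optimized the power of $d$ in the sample size. We do not know whether the factor $\sqrt d$ between Theorems 5.1 and 5.3 can be removed.

## A Necessity of the Assumptions: Proof of Theorem 5.3

Parts (i)–(iii) share a construction. A state is a pair $(i,x)\in[k]\times[L]$, consisting of a level and a label. The actions are $\pm1$. Each label has a hidden sign $\xi(x)$, drawn independently and uniformly.

At each step the label is redrawn uniformly, and the level moves according to $Q+a\xi(x)F$. Here $Q+F$ and $Q-F$ are irreducible stochastic matrices. The model $\bar P$ uses $Q$. Rewards and features depend only on the level. Under $\nu$, the level follows the stationary law of $Q+F$, and the label and action are independent and uniform. The policy $a=\xi(x)$ is therefore $2$-covered.

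Under any stationary policy $\pi$, the level is, after one step, a Markov chain with rows $Q_i+u_iF_i$, where

$$u_i=\frac1L\sum_x\xi(x)\,\mathbb E_\pi[a\mid i,x]\in[-1,1].$$

These chains are irreducible and form a compact family. So Assumption 3.1 holds with $c$ independent of $L$, and the average reward is continuous in $u$.

Given the data, all but at most $N$ of the signs remain independent and uniform. Hence the learner's policy has $\mathbb E|u_i|\le N/L+L^{-1/2}$. As $L\to\infty$, its expected suboptimality tends to the difference between the average rewards of $Q+F$ and $Q$. It suffices to show that this difference exceeds the stated bound, since some fixed choice of signs then attains it.

*(i)* Take $k=d$, $\phi=e_i$ and $r=\mathbf 1\{i>d/2\}$. Let $Q\pm F$ move up with probability $(1\pm\tanh(\zeta/2))/2$ and down otherwise, staying in place when blocked. The ratios to $Q$ lie in $[e^{-\zeta},e^\zeta]$. The stationary law of $Q+F$ is proportional to $e^{\zeta i}$, and that of $Q$ is uniform. The difference is $\frac12\tanh(d\zeta/4)>d\zeta/9$.

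*(ii)* Take $k=2$, $\phi=e_i$ and $r=\mathbf 1\{i=2\}$. Let $Q\pm F$ move up with probability $1/c\pm\eta$ and down with probability $1/c\mp\eta$. Under any policy the two switching probabilities sum to at least $3/(2c)$, so the span is at most $1+2c/3\le c$. The difference is $c\eta/2$.

*(iii)* Use the walk from (i) with $k$ large. Put $g(i)=-\cos(\pi(i-\frac12)/k)$, $\phi=(1,g)/\sqrt2$ and $r=(1+g)/2$. Since $Qg=\cos(\pi/k)g$, the span of the features is closed under every policy Bellman operator of $\bar P$. The average reward is $1/2$ under $Q$, and it tends to $1$ under $Q+F$ as $k\to\infty$.

*(iv)* Use states $0,1,y_+,y_-$, actions $\pm1$, and a basis $e_+,e_-,e_1$ of $\mathbb R^3$. Set

$$\phi(0,\pm1)=e_\pm,\qquad\phi(1,a)=e_1,\qquad\phi(y_\pm,a)=(e_\pm+e_1)/2,\qquad r=\phi^\top e_1.$$

Next states lie in $\{0,1\}$. With $p=\zeta/2$ and a single hidden sign $\xi$, let $\bar P(1|0,a)=(2+a\xi)p$ and $\bar P(1|1,a)=1-2p$. Linearity gives $\bar P(1|y_\pm,a)=(1\pm\xi p)/2$.

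Let $P$ equal $\bar P$ except at $y_\pm$, where it is uniform on $\{0,1\}$. The two kernels are $(\zeta,0)$-close. Let $\nu$ be uniform on $\{1,y_+,y_-\}\times\mathcal A$. Then $\|\phi(z)\|^2_{\Sigma^{-1}}\le15$ for all $z$, and the law of the data does not depend on $\xi$.

A policy with $u=\xi\,\mathbb E_\pi[a\mid 0]$ has average reward $(2+u)/(4+u)$. By concavity, its mean over $\xi$ is at most $1/2$. The optimum is $3/5$. ∎

## B Sample Size and Running Time

Let $\mathcal L$ be the finite set of functions of the form (2), so that $|\mathcal L|\le(11d^2R^2/\tau^2)^{2d^2}$. Set

$$\delta'=\frac{\delta}{8M(1+|\mathcal J||\mathcal L|)^2},\qquad T=\Big\lceil d\log_2\frac{6dR^2}{\tau^2}\Big\rceil+1,\qquad n=\Big\lceil\frac{6000\,d^2\log(3T/\delta')}{\lambda\tau}\Big\rceil.$$

Each of $\mathcal D_0,\mathcal D_1,\mathcal D_2$ has $Tn$ samples, and $\mathcal D_3$ has $\lceil(C/\varepsilon)\log(2|\mathcal J|/\delta)\rceil$. We have $T=\tilde O(d)$, $\log(1/\delta')=\tilde O(d^2)$ and $1/(\lambda\tau)\le dCc/\varepsilon^2$. Hence $N=\tilde O(d^6Cc/\varepsilon^2)$.

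The algorithm makes at most $1+|\mathcal J|K(2M+1)$ calls to FIT, and $|\mathcal J|,K,M,d$ are all at most $N$. Each $v_k$ can be evaluated at a state in $O(Ad^2)$ operations, and each scale in $O(Md^2)$. These functions are evaluated only on the data, so the total cost is polynomial in $N$ and $A$. Executing the output policy costs $O(KAd^2)$ per step.

## C Proofs of Key Lemmas

### C.1 Proof of Lemma 6.1

Say that the pair $(X,Y)$ *crosses* $u$ if exactly one of $X,Y$ is at most $u$. Define the expected overshoot $O(u)=\mathbb E[\,|Y-u|\,;\text{ crosses }u]$. Checking the four cases gives the discrete Tanaka formula

$$(Y-u)_+-(X-u)_+=\mathbf 1\{X>u\}(Y-X)+|Y-u|\,\mathbf 1\{\text{crosses }u\}.$$

The left side has mean zero, so

$$O(u)=-\mathbb E[D\,\mathbf 1\{X>u\}]\le\rho\quad\text{for every }u. \tag{8}$$

Let $\chi(u)=\mathbb P(X\le u<Y)$. Because $X$ and $Y$ have the same law, also $\chi(u)=\mathbb P(Y\le u<X)$, and $\mathbb E|Y-X|=2\int_0^c\chi$.

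Put $L=\frac1{d+2}\int_0^c\chi$, and assume $L>0$. Choose cut points $0=t_0<\dots<t_{d+2}=c$ so that $\chi$ has integral $L$ on each $I_j=(t_{j-1},t_j]$. Let $w(y)\in[0,c/2]$ be the distance from $y$ to the nearest cut point, and let $w_j=w\mathbf 1_{I_j}$.

The $d+2$ nonnegative functions $\bar Qw_j$ satisfy a nontrivial linear relation. Fix an index $j$ whose coefficient has the largest absolute value. Then $\bar Qw_j\le\bar Q(w-w_j)$ pointwise. Applying closeness twice, in the form (12), gives

$$\mathbb E[w_j(Y)\mid Z]\le e^{2\zeta}\,\mathbb E[(w-w_j)(Y)\mid Z]+2c\eta.$$

Write $I_j=(a,b]$ and use this bound on the event $X\in I_j$. We get

$$\mathbb Ew_j(Y)\le e^{2\zeta}\,\mathbb E[w(Y);\text{ exactly one of }X,Y\text{ lies in }I_j]+2c\eta.$$

On the displayed event the pair crosses some $u\in\{a,b\}$, and $w(Y)\le|Y-u|$. By (8),

$$\mathbb Ew_j(Y)\le2e^{2\zeta}\rho+2c\eta. \tag{9}$$

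For a lower bound, let $m=(a+b)/2$. Pointwise,

$$\int_a^m\mathbf 1\{X\le u<Y\}\,du\le\mathbf 1\{X\le m\}(\min\{Y,m\}-a)_+\le\mathbf 1\{X\le m\}\big(w_j(Y)+(Y-m)_+\big),$$

$$\int_m^b\mathbf 1\{Y\le u<X\}\,du\le\mathbf 1\{X>m\}(b-\max\{Y,m\})_+\le\mathbf 1\{X>m\}\big(w_j(Y)+(m-Y)_+\big).$$

Adding these and taking expectations gives $L\le\mathbb Ew_j(Y)+O(m)$. By (8) and (9),

$$L\le(1+2e^{2\zeta})\rho+2c\eta\le3.5(\rho+c\eta).$$

Finally, $\mathbb E|Y-X|=2(d+2)L\le6dL$. ∎

### C.2 Proof of Lemma 6.2

We use the following guarantee for FIT, proved in Appendix D.

**Lemma C.1.** *Let $\kappa\in[\lambda,1/4]$. Let the samples $(z_i,Y_i)$ be i.i.d. with $z_i\sim\nu$ and $Y_i\in[0,1]$. Suppose that some $\theta$ with $\|\theta\|_2\le R$ and some $\sigma\ge0$ satisfy*
$$|\mathbb E[Y|z]-\phi(z)^\top\theta|\le2\zeta\sigma(z)+\eta,\qquad\operatorname{Var}(Y|z)\le2\sigma(z)+\eta.$$
*Suppose either that the scale is a fixed function $\hat\sigma\ge\sigma$, or that FIT is self-scaled and $\sigma\le\phi^\top\theta$. Then FIT stops within $T$ rounds, with $\|H^{-1}\|\le6dR^4/\tau^2$. With probability at least $1-\delta'$, its output and its final set $B$ satisfy*
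$$\|\theta-\hat\theta\|_H\le1\qquad\text{and}\qquad\mathbb E_\nu\psi\le2\tau,\quad\text{where }\psi=\min\{b,1\}\mathbf 1_B.$$
*In particular, $|\phi^\top\theta-m|\le b$ and $\min\{b,1\}\le\kappa\hat\sigma+\omega+\psi$ everywhere.*

*Reward.* Lemma C.1 applies with $\sigma=1$. It gives

$$0\le r-\underline r\le2\min\{b,1\}+2\zeta\le3\lambda+2\omega+2\psi_r,\qquad\mathbb E_\nu\psi_r\le2\tau. \tag{10}$$

*Scale.* Fix $v$ and let $g=v/c$. For a set $E$, write $\bar p=\bar P(E|\cdot)$. By Lemma E.1, the hypotheses of Lemma C.1 hold in self-scaled mode with $\sigma=\bar p$. When its conclusion holds, $\bar p\le|m|+b\le\bar p+2b$.

Outside $B$ we have $b\le(|m|+b)/4+\omega$, and therefore $|m|+b\le2\bar p+4\omega$. On $B$ we have $U_E\le\bar p+2\psi_E$. Thus, everywhere,

$$\bar p\le U_E\le2\bar p+4\omega+2\psi_E.$$

Let $\sigma_g=\int_0^1\min\{\bar p_t,1-\bar p_t\}\,dt$, where $\bar p_t=\bar P(g>t|\cdot)$. Since $\bar p_t$ is monotone in $t$, the left Riemann sum with mesh $1/M$ differs from $\sigma_g$ by at most $1/M\le\tau$. Consequently,

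$$\sigma_g\le\hat\sigma_g\le2\sigma_g+7\omega+\psi',\qquad\psi'=\frac2M\sum_j(\psi_{E_j}+\psi_{E_j^c}),\qquad\mathbb E_\nu\psi'\le8\tau.$$

*Regression.* Condition on $\mathcal D_1$. By Lemma E.1, Lemma C.1 applies on $\mathcal D_2$ with $\sigma=\sigma_g$ and $\phi^\top\theta=\bar Pg$. Using $\sigma_g\le2Vg+\eta$, $\lambda\le1/4$ and $\eta\le\omega/7$, we obtain

$$\min\{b,1\}\le4\lambda Vg+3\omega+\psi'',\qquad\psi''=\psi+\psi'/4,\qquad\mathbb E_\nu\psi''\le4\tau.$$

*Rounding.* Lemma C.1 gives $\|\Gamma\|\le\sqrt{6d}R^2/\tau$ and $\|\hat\theta\|_2\le R+\|\Gamma\|$. So rounding moves each entry by at most $\tau/d$, and changes each of $m$ and $b$ by at most $\tau$. The argument of the clip in (2) therefore lies in $[m-b-4\tau,\,m-b]$. It follows that

$$0\le\bar Pg-\ell\le2\min\{b,1\}+4\tau\le8\lambda Vg+10\omega+2\psi''.$$

Multiply by $c\ge1$ and add (10). This proves the claim for $v$, with $\Psi_v=2c\psi''+2\psi_r$.

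*Data reuse.* Given $\mathcal D_0$, each $f_k$ is zero or is determined by a pair in $\mathcal J\times\mathcal L$. Hence every input to the critic belongs to a set of at most $(1+|\mathcal J||\mathcal L|)^2$ functions, and this set is independent of $\mathcal D_1$ and $\mathcal D_2$. Each function needs $2M+1$ applications of Lemma C.1, and the reward needs one. A union bound gives failure probability at most $\delta/2$. ∎

### C.3 Proof of Lemma 6.3

Suppose $\bar v(s)>0$. Let $z=(s,\pi_J(s))$, and let $k$ be the index that defines $\pi_J(s)$. Clipping has not increased $f_{k+1}(s)$, and $v_k\le\bar v$. Thus

$$\bar v(s)\le q_{v_k}(z)-J\le r(z)-J+\bar P\bar v(z).$$

By (4),

$$P\bar v(z)-\bar v(s)\ge J-r(z)-4\zeta V\bar v(z)-2c\eta\qquad\text{whenever }\bar v(s)>0. \tag{11}$$

Run $\pi_J$ in the true MDP from some $s_0\in G_J$. Fix an integer $t_*\ge1$. Let $\varsigma$ be the first time that $\bar v(s_t)=0$, or $t_*$ if that is earlier. Put

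$$L=\mathbb E\varsigma\ge1,\qquad\mathsf V=\mathbb E\sum_{t<\varsigma}V\bar v(z_t).$$

Close the path into a cycle by adding an edge from $s_\varsigma$ to $s_0$. The expected counting measure of the edges of this cycle, divided by $L+1$, is a probability distribution. Draw an edge from it. Let $X$ and $Y$ be the values of $\bar v$ at its tail and head. Let $Z$ record the tail and whether the edge is the added one.

Because the edges form a cycle, $X$ and $Y$ have the same law. On an ordinary edge the head has conditional law $P(\cdot|z)$, since $\{t<\varsigma\}$ is determined by the past. There we take $\bar Q$ to be the image of $\bar P$ under $\bar v$. On the added edge $Y=c$, so $D\ge0$, and we take $\bar Q$ to be the point mass at $c$. This adds at most one dimension.

Apply Lemma 6.1, multiply by $L+1\le2L$, and bound $D_-$ by (11):

$$\mathsf V\le21d\big(L+4\zeta\mathsf V+4c\eta L\big)\le42dL+\mathsf V/2.$$

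Hence $\mathsf V\le84dL$. Summing (11) up to time $\varsigma$ now gives

$$\mathbb E\bar v(s_\varsigma)-c\ge(J-336d\zeta-2c\eta)L-\mathbb E\sum_{t<\varsigma}r(z_t).$$

By Assumption 3.1 and optional stopping,

$$\mathbb E\sum_{t<\varsigma}r(z_t)=J^{\pi_J}L+h^{\pi_J}(s_0)-\mathbb Eh^{\pi_J}(s_\varsigma)\le J^{\pi_J}L+c.$$

Combining the two displays,

$$(J-J^{\pi_J}-336d\zeta-2c\eta)L\le\mathbb E\bar v(s_\varsigma)\le c\,\mathbb P(\varsigma=t_*)\le cL/t_*.$$

Divide by $L$ and let $t_*\to\infty$. By (1), $336d\zeta+2c\eta\le48\Delta$. ∎

## D Proof of Lemma C.1

Write $\alpha=1/(2d)$ and $b_i=b(z_i)$. Sums over $i$ range over $\mathcal I$. The choice of weights gives $\sum_iw_ib_i^2=3$.

*Termination.* We have $(1-\alpha)^d\ge1/2$, and $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$. Each update therefore satisfies

$$\det H'\ge\tfrac12\Big(1+\sum_iw_ib_i^2\Big)\det H=2\det H.$$

In an update, $W>\tau$ and $b_i>\tau$, so $\sum_iw_i\le3/\tau^2$. By induction, $\|H\|\le6d/\tau^2$ throughout. Since initially $\det H=R^{-2d}$, there are at most $d\log_2(6dR^2/\tau^2)$ updates. Each satisfies $H'\succeq(1-\alpha)H$, which gives $\|H^{-1}\|\le6dR^4/\tau^2$.

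*Validity.* Let $x=\theta-\hat\theta$. Initially $\|x\|_H\le1$. Suppose this holds at the start of a round. Then $\hat\sigma\ge\sigma$ in both modes, so $b_i\ge\kappa\sigma(z_i)+\omega$ for $i\in\mathcal I$.

Write $Y_i=\phi_i^\top\theta+\beta_i+\xi_i$, where $\xi_i=Y_i-\mathbb E[Y_i|z_i]$. Since $\kappa\ge7\sqrt d\,\zeta$ and $\omega\ge7\sqrt d\,\eta$,

$$|\beta_i|\le\frac{2b_i}{7\sqrt d},\qquad\mathbb E[\xi_i^2|z_i]\le\frac{2b_i}\kappa.$$

If the round updates, the new error $x'=\theta-\hat\theta'$ satisfies

$$H'x'=\Big[(1-\alpha)Hx-\sum_iw_i\beta_i\phi_i\Big]-\sum_iw_i\xi_i\phi_i.$$

By Cauchy–Schwarz, the inner product of the bracket with any vector $u$ is at most

$$\|u\|_{H'}\Big((1-\alpha)\|x\|_H^2+\sum_iw_i\beta_i^2\Big)^{1/2}.$$

Here $\sum_iw_i\beta_i^2\le12/(49d)\le\alpha/2$. The bracket thus has $H'^{-1}$-norm at most $\sqrt{1-\alpha/2}\le1-\alpha/4$.

For the noise term, condition on the $z_i$ of this round. The vectors $\xi_iH^{-1/2}\phi_i/b_i$ are independent and centered. Their norms are at most $1$, and their second moments sum to at most $2nW/\kappa$. By Lemma E.2, their sum has norm at most $nW/(34d)$, except with probability

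$$2\exp\Big(-\frac{\kappa nW}{5780\,d^2}\Big)\le\frac{2\delta'}{3T}.$$

Since $H'\succeq H/2$, it follows that

$$\Big\|\sum_iw_i\xi_i\phi_i\Big\|_{H'^{-1}}\le\frac{3\sqrt2}{34d}\le\frac\alpha4.$$

Hence $\|x'\|_{H'}\le1$.

*Stopping.* The function $\psi=\min\{b,1\}\mathbf 1_B$ is fixed before the round's samples are read, and its empirical mean is at most $W$. If $\mathbb E_\nu\psi>2\tau$, the multiplicative Chernoff bound shows that the round stops with probability at most $e^{-n\tau/4}\le\delta'/(3T)$. A union bound over the $T$ rounds finishes the proof. ∎

## E Auxiliary Lemmas

Integrating Definition 3.2 over level sets shows that $(\zeta,\eta)$-close measures satisfy

$$\textstyle\int w\,dp\le e^\zeta\int w\,dq+a\eta\qquad\text{for every }w\text{ with values in }[0,a]. \tag{12}$$

**Lemma E.1.** *Suppose Assumption 3.3 holds with $\zeta\le1/10$. For $g:\mathcal S\to[0,1]$, let $\bar p_t=\bar P(g>t|\cdot)$ and $\sigma_g=\int_0^1\min\{\bar p_t,1-\bar p_t\}\,dt$. Then $\bar Pg=\phi^\top\theta$ for some $\theta$ with $\|\theta\|_2\le R$. Moreover, for $Q\in\{P,P^{\log}\}$,*
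$$|Qg-\bar Pg|\le2\zeta\sigma_g+\eta,\qquad\operatorname{Var}_Q(g)\le2\sigma_g+\eta,\qquad\sigma_g\le2Vg+\eta.$$
*In particular, (4) holds.*

*Proof.* The function $g$ is a uniform limit of averages of indicators, and the ball of radius $R$ is convex and compact. This gives $\theta$.

Fix $z$. Closeness implies $|Q(E)-\bar P(E)|\le2\zeta\bar P(E)+\eta$ for every $E$. Apply this to $\{g>t\}$ and to its complement, take the smaller bound, and integrate over $t$. This gives the first inequality.

For $y\in[0,1]$,

$$\bar P|g-y|=\int_0^y(1-\bar p_t)\,dt+\int_y^1\bar p_t\,dt\ge\sigma_g,$$

with equality when $y$ is a median of $g$ under $\bar P$. For that $y$, (12) gives $\operatorname{Var}_Q(g)\le Q|g-y|\le2\sigma_g+\eta$. For $y=g(s)$, it gives $\sigma_g\le2Vg+\eta$. Combining the first and third inequalities for $g=v/c$ proves (4). ∎

**Lemma E.2** (Bernstein form of Pinelis [1994, Theorem 3.4]). *Let $X_i$ be independent centered vectors in a Euclidean space, with $\|X_i\|_2\le1$ and $\sum_i\mathbb E\|X_i\|_2^2\le S$. Then, for every $t>0$,*
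$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{t^2}{2S+2t/3}\Big).$$
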